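# Demixing Without Spurious Local Minima: A Classification of the Filter-Wise Updates for Independent Vector Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study which updates of the demixing matrix in auxiliary function based independent vector analysis lead to a subproblem without spurious local minima. An update confines the complex demixing matrix to an affine subspace. We call it *benign* if, for all positive definite weighted covariance matrices, every local minimizer of the surrogate on this subspace is global. We classify the benign *filter-wise* updates, in which each demixing filter moves in its own affine subspace. Such an update is benign if and only if every irreducible factor of its determinant has one of three forms. Two of them underlie iterative projection with adjustment (IPA) and the pairwise update IP2. The third gives a new update, which rescales all the filters and steers them along an arbitrary common direction. We reduce it to a convex problem and solve it by univariate root finding. Among sparsity patterns, IPA is the only benign strongly connected one on three or more sources. For $M$ sources, we further show that any benign update, filter-wise or not, has at most $\lfloor M(M+2)/2\rfloor$ free parameters, and that this is attained. As a by-product, we find all complex tensors whose locally best rank-one approximations are globally best for every choice of inner products.

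## I. Introduction

Independent vector analysis (IVA) separates several parallel mixtures jointly [2], [3]. Its auxiliary function based form, AuxIVA [4], repeatedly decreases the surrogate

$$\ell(W)=\sum_{m=1}^M w_m^{\mathsf H}V_mw_m-2\log|\det W|, \tag{1}$$

where the rows of $W\in\mathbb C^{M\times M}$ are the demixing filters and the $V_m$ are Hermitian positive definite. The same function arises in Gaussian source separation [5], [6]. It is non-convex, and practical algorithms minimize it over a few parameters at a time. Iterative projection (IP) frees one filter [4], and IP2 frees two [7], [8]. Iterative source steering (ISS) frees one column of a multiplicative update [9], and ISS2 frees two [10]. Scheibler [1] proposed iterative projection with adjustment (IPA), which frees one row and one column. The resulting log-quadratically penalized quadratic minimization (LQPQM) is non-convex, yet it reduces to a univariate equation.

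Each of these updates was found and solved separately, and IPA has a curious feature. It adjusts all the other sources, but does not let their scales change. Is this restriction needed? Which other updates behave as well as IPA? We make the question precise as follows.

**Problem 1.** Find the affine subspaces $\mathcal A\subseteq\mathbb C^{M\times M}$ such that, for all positive definite $V_1,\dots,V_M$, every local minimizer of (1) on $\mathcal A$ is a global minimizer on $\mathcal A$.

In this work, we solve Problem 1 for all subspaces that constrain each filter separately. This class contains all the updates above. There are exactly three building blocks: IPA, IP2, and a third one, which gives an update that we term *scaled source steering* (SSS). It follows that, for $M\ge3$, IPA cannot be enlarged within this class. Even rescaling a single adjusted source creates spurious minima. For arbitrary subspaces, we obtain the sharp bound on the dimension. To our knowledge, no classification or bound of this kind was previously available.

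When every filter may be rescaled, our problem is a best rank-one tensor approximation, known in quantum information as the geometric measure of entanglement [11]. Tamaryan, Sudbery, and Tamaryan [12] computed this measure for weighted W states from a univariate equation. Our solution of SSS extends theirs to the whole W class and to filters of fixed scale. It also exhibits a hidden convexity, which rests on Vontobel's theorem on the Bethe entropy [13]. The converse direction of the classification is the main difficulty. It uses a dichotomy for tensors of order three due to Christandl, Gesmundo, and Zuiddam [14]. A related question for real cubic and quartic forms on a single sphere is studied in [15].

Section II reduces Problem 1 to a question on polynomials, and Section III states the results. Section IV solves the three benign problems. Section V shows that there are no others and proves the dimension bound. Section VI concludes.

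## II. Background

We write $W=[w_1\ \cdots\ w_M]^\top$, which differs from the usual convention by conjugation of $w_m$ and $V_m$. The imaginary unit is $\mathrm j$, and $e_m$ is the $m$th canonical basis vector. Dimensions are complex, and *generic* means outside a proper algebraic subset. Local minimizers are always taken among points of finite cost.

### A. Updates

An *update* is an affine subspace $\mathcal A$ containing an invertible matrix $\widehat W$. It is *benign* if it has the property in Problem 1. Right multiplication by $\widehat W^{-1}$ can be absorbed into the $V_m$, so we may assume $\widehat W=I$ in proofs.

An update is *filter-wise* if the $w_m$ range independently over affine subspaces $\mathcal A_m\subseteq\mathbb C^M$. Filter $m$ is *scalable* if $0\in\mathcal A_m$, and *anchored* otherwise. A special case is the *pattern update* $W=T\widehat W$, where $T-I$ is any matrix supported on a given set $\mathcal P$ of positions. For IPA, $\mathcal P$ is the union of row $k$ and column $k$.

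### B. Reduction to a Polynomial

For a filter-wise update, let the *block* $x_m$ hold linear coordinates on $\mathcal A_m$ if the filter is scalable, and affine coordinates if it is anchored. Up to a constant, (1) becomes

$$L(x)=\sum_m(x_m-b_m)^{\mathsf H}A_m(x_m-b_m)-\log|p(x)|^2, \tag{2}$$

where $p=\det W$, $A_m\succ0$, and $b_m=0$ for scalable blocks. Every such choice of $(A_m,b_m)$, which we call an *instance*, comes from some $V_m$. Indeed, an anchored filter is $w_m=a+Bx_m$ with $[a\ B]$ of full column rank, so $[a\ B]^{\mathsf H}V_m[a\ B]$ is an arbitrary positive definite matrix. The scalable case is the same without $a$.

The polynomial $p\ne0$ is homogeneous linear in each scalable block and affine in each anchored block. We call any such polynomial *admissible*. It is *benign* if all local minimizers of (2) are global in every instance.

Degrees in each block add under multiplication. Thus the irreducible factors of $p$ are admissible and involve disjoint sets of blocks. The cost (2) splits accordingly, and $p$ is benign if and only if all its irreducible factors are. We discard anchored blocks that do not occur in $p$.

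### C. Coupling Between Blocks

For two blocks $i\ne k$, with the other blocks suppressed from the notation, define

$$\Delta_{ik}=p(x_i,x_k)\,p(x_i',x_k')-p(x_i,x_k')\,p(x_i',x_k).$$

If both blocks are scalable and lie in $\mathbb C^2$, we evaluate this at the canonical bases. It is then the determinant of a $2\times2$ coefficient matrix. The following test is standard, see, e.g., [16].

**Lemma 1.** *Blocks $i$ and $k$ occur in the same irreducible factor of $p$ if and only if $\Delta_{ik}\not\equiv0$.*

*Proof.* If they do not, then $\Delta_{ik}$ clearly vanishes. If they occur in a common irreducible factor and $\Delta_{ik}\equiv0$, this factor divides $p(x_i,x_k')$ or $p(x_i',x_k)$. This is impossible, since each of these lacks $x_i$ or $x_k$. ∎

Consequently, an irreducible $p$ stays irreducible, and still involves all remaining blocks, when we keep at least two blocks and fix the others at generic values. The same holds when we restrict scalable blocks to generic planes and anchored blocks to generic affine lines.

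## III. Classification of Benign Updates

**Theorem 1.** *Let $p$ be admissible and irreducible. Let $x_1,\dots,x_n$ be its scalable blocks, and collect all its anchored coordinates in a possibly empty vector $q$. Then $p$ is benign if and only if it has one of the following forms.*

- *Type I (IPA): $n\le1$ and $p=x_1^\top(Bq+c)$, where $x_1$ is the scalar $1$ if $n=0$.*
- *Type II (IP2): $n=2$ and $p=x_1^\top Bx_2$.*
- *Type III (SSS): $n\ge2$ and*

$$p=\gamma(q)\prod_{i=1}^n\alpha_i(x_i)+\sum_{i=1}^n\beta_i(x_i)\prod_{k\ne i}\alpha_k(x_k), \tag{3}$$

*where $\gamma$ is affine, and $\alpha_i,\beta_i$ are linearly independent linear forms for each $i$.*

*A filter-wise update is benign if and only if every irreducible factor of its determinant is of Type I, II, or III.*

Type III occurs for the update

$$w_m\leftarrow s_m\hat w_m+y_mh,\qquad m=1,\dots,M, \tag{4}$$

where all the scalars $s_m,y_m$ are free and $h=\sum_mg_m\hat w_m$ is a fixed vector. By the matrix determinant lemma,

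$$\det W=\det\widehat W\,\Big(\prod_ms_m\Big)\Big(1+\sum_mg_m\frac{y_m}{s_m}\Big). \tag{5}$$

Fixing some $s_m=1$ produces anchored blocks. If all $s_m$ are free and all $g_m\ne0$, then (5) is irreducible of degree $M$. In contrast, the determinants of IP, IP2, ISS, ISS2, and IPA have degree at most two.

For a pattern $\mathcal P$, draw an arc $m\to k$ for each $(m,k)\in\mathcal P$, and call $(m,m)$ a loop.

**Corollary 1 (Patterns).** *A pattern update is benign if and only if each strongly connected component of its graph is one of the following:*

1. *a single vertex, with or without a loop;*
2. *two vertices, both with loops;*
3. *an IPA star: a center with a loop, joined in both directions to leaves without loops, and no other arcs within the component.*

**Corollary 2 (Maximality of IPA).** *For $M\ge3$, no benign filter-wise update strictly contains the IPA update.*

**Corollary 3 (Tensors).** *Let $p$ be a nonzero complex multilinear form. The following are equivalent.*

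1. *For every choice of Hermitian inner products on the blocks, every local maximizer of $|p|$ on the product of the unit spheres is global.*
2. *The form $p$ is a product, in disjoint blocks, of linear forms, bilinear forms, and W forms, that is, forms (3) with $\gamma=0$.*

Our second theorem does not assume that the update is filter-wise.

**Theorem 2.** *The largest dimension of a benign update is $\lfloor M(M+2)/2\rfloor$. If $\mathcal A$ has larger dimension, then each invertible $\widehat W\in\mathcal A$ is a non-global local minimizer of (1) on $\mathcal A$ for some positive definite $V_1,\dots,V_M$.*

## IV. Solving the Benign Updates

This section proves that the three types are benign.

### A. Types I and II

After whitening and centering, the cost for Type I is $\|x_1\|^2+\|y\|^2-\log|x_1^\top r|^2$, with $r=By+c$ for new $B$ and $c$. Type II is the case $y=x_2$, $c=0$. Stationarity in $x_1$ forces $x_1=e^{\mathrm j\theta}r^*/\|r\|$, which is optimal for the given $y$ and continuous in $y$. A local minimizer thus yields a local minimizer of the LQPQM cost

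$$g(y)=\|y\|^2-\log\|By+c\|^2 .$$

When $n=0$, this is already the cost.

Let $y$ be a local minimizer of $g$, and $\lambda=\|r\|^2$. Stationarity gives $B^{\mathsf H}r=\lambda y$. With $\tau=2\operatorname{Re}(y^{\mathsf H}\eta)$, we obtain

$$g(y+\eta)-g(y)=\tau+\|\eta\|^2-\log\big(1+\tau+\|B\eta\|^2/\lambda\big).$$

Suppose that $\lambda<\|B\|^2$. Take $\eta$ along a top right singular vector of $B$, with its phase chosen so that $\tau=0$. The difference is then negative for small $\eta\neq0$, a contradiction. Hence $\lambda\ge\|B\|^2$, and $\log(1+t)\le t$ shows that $y$ is a global minimizer.

The computation of this minimizer is the subject of [1]. We note that the largest root used there can be smaller than $\|B\|^2$ when $B^{\mathsf H}c$ is orthogonal to the top right singular space. In that case, one takes $\lambda=\|B\|^2$ and adds a singular vector, as in the hard case of trust-region methods [17].

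### B. Type III

In block $i$, choose $A_i$-orthonormal coordinates $(u_i,v_i,\dots)$ such that $\alpha_i$ is a multiple of $u_i$ and $\beta_i$ is a combination of $u_i$ and $v_i$. Whiten and center $q$ so that $\gamma$ depends on one coordinate $v_0$. All other coordinates enter only the quadratic term and vanish at a local minimizer. After adjusting phases and relabeling, we are left with the following.

**Problem 2.** Let $n\ge2$, $a_1\ge\dots\ge a_n>0$, and $a_0,d\ge0$. Over complex $u_i,v_k$, minimize

$$L=|v_0|^2+\sum_{i=1}^n(|u_i|^2+|v_i|^2)-\log|p|^2,\qquad p=\sum_{k=-1}^nt_k,$$

where $t_{-1}=d\prod_iu_i$, $t_0=a_0v_0\prod_iu_i$, and $t_i=a_iv_i\prod_{k\ne i}u_k$ for $i\ge1$.

Let $\Sigma$ be the simplex of probability vectors $\pi=(\pi_{-1},\dots,\pi_n)$, where we require $\pi_{-1}=0$ if $d=0$, and $\pi_0=0$ if $a_0=0$. For $\pi\in\Sigma$, let $x(\pi)$ be the point with $v_k=\sqrt{\pi_k}$ and $u_i=\sqrt{1-\pi_i}$.

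**Theorem 3.** *Every local minimizer of Problem 2 is global. One minimizer is $x(\pi)$, with $\pi$ as follows.*

1. *If $d=0$ and $a_1^2\ge a_0^2+\sum_{i\ge2}a_i^2$, then $\pi_1=1$ and the other entries are zero.*
2. *Otherwise, for $s\in[0,1]$ and $\rho=\sqrt{s(1-s)}/a_1$, put*

$$\pi_{-1}=d\rho,\quad \pi_0=a_0^2\rho^2,\quad \pi_1=s,\quad \pi_i=\frac{1-\sqrt{1-4a_i^2\rho^2}}{2}\ \ (i\ge2). \tag{6}$$

*The function $f(s)=\sum_k\pi_k-1$ is negative at $0$ and positive just to the left of $1$. Any root in $(0,1)$ gives a minimizer.*

For $d=a_0=0$, these formulas are those of [12].

*Proof.* By Jensen's inequality, $\log p\ge\sum_k\pi_k\log(t_k/\pi_k)$ at $x(\pi)$, with equality when $\pi_k=t_k/p$ for all $k$. Hence $L(x(\pi))\le\Psi(\pi)$, where

$$\Psi(\pi)=n+\pi_0+2\pi_{-1}\log\frac{\pi_{-1}}d+\pi_0\log\frac{\pi_0}{a_0^2}+\sum_{i=1}^n\Big(\pi_i\log\frac{\pi_i}{a_i^2}-(1-\pi_i)\log(1-\pi_i)\Big).$$

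Vontobel [13] proved that $\sum_k\big(\pi_k\log\pi_k-(1-\pi_k)\log(1-\pi_k)\big)$ is convex on the probability simplex. Up to affine terms, $\Psi$ is this function plus

$$\pi_{-1}\log\pi_{-1}+(1-\pi_{-1})\log(1-\pi_{-1})+(1-\pi_0)\log(1-\pi_0).$$

Therefore $\Psi$ is convex on $\Sigma$.

Now let $x$ be a local minimizer of $L$, and set $\pi_k=t_k/p$. Stationarity gives $|v_k|^2=\pi_k$ for $k\ge0$, and $|u_i|^2=1-\pi_i$. Thus $\pi_{-1}$ is real as well. Multiplying all the $v_k$ by $e^{\mathrm j\theta}$ multiplies $|p|^2$ by

$$1-2\pi_{-1}(1-\pi_{-1})(1-\cos\theta).$$

Local optimality then forces $\pi_{-1}\ge0$, so $\pi\in\Sigma$.

The cost is invariant under a phase change of any pair $(u_i,v_i)$. If $d=0$, it is also invariant under a common phase change of the $v_k$. Using these symmetries, we may assume $x=x(\pi)$. Indeed, if no $u_i$ vanishes, we make all $u_i$ and $p$ positive, and then all $v_k\ge0$. If some $u_i$ vanishes, then $\pi_i=1$ and all other $v_k$ vanish.

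For $\pi'\in\Sigma$ near $\pi$, we now have

$$\Psi(\pi')\ge L(x(\pi'))\ge L(x)=\Psi(\pi).$$

By convexity, $L(x)=\min\Psi$. This holds for every local minimizer, including a global one, which exists by coercivity. Hence all local minimizers are global, and $x(\pi)$ is optimal whenever $\pi$ minimizes $\Psi$.

In case 1, apply the Cauchy–Schwarz inequality twice at any point $x(\pi)$. With $k$ running from $2$ to $n$, and by continuity if some $u_k=0$,

$$p^2\le\prod_ku_k^2\,\Big[a_1^2+\Big(a_0v_0+\sum_k\frac{a_kv_k}{u_k}\Big)^2\Big]\le a_1^2\prod_ku_k^2\,\Big(1+v_0^2+\sum_k\frac{v_k^2}{u_k^2}\Big)\le a_1^2e^{v_0^2}.$$

Thus $L\ge n-\log a_1^2$, with equality at $\pi_1=1$.

In case 2, $f(0)=-1$. If $d>0$, then $f(1-\epsilon)=d\sqrt\epsilon/a_1+O(\epsilon)$. If $d=0$, then

$$f(1-\epsilon)=\epsilon\Big(\frac{a_0^2+\sum_{i\ge2}a_i^2}{a_1^2}-1\Big)+O(\epsilon^2).$$

Both are positive for small $\epsilon>0$. At a root in $(0,1)$, the point (6) is in the relative interior of $\Sigma$. The partial derivatives of $\Psi$ in its nonzero coordinates all equal $2+2\log\rho$, so it minimizes $\Psi$. ∎

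### C. Scaled Source Steering

Suppose that at least two of the $g_m$ in (4) are nonzero. Orthogonalizing $\hat w_m$ against $h$ turns (5) into Problem 2, and gives the following procedure.

> **Algorithm 1 (SSS).** *Input:* $\widehat W$, $V_1,\dots,V_M$, and $g$.
>
> 1. Set $h\leftarrow\widehat W^\top g$.
> 2. For each $m$, set $\sigma_m\leftarrow(h^{\mathsf H}V_mh)^{1/2}$, $\mu_m\leftarrow h^{\mathsf H}V_m\hat w_m/\sigma_m^2$, $r_m\leftarrow\hat w_m-\mu_mh$, and $\nu_m\leftarrow(r_m^{\mathsf H}V_mr_m)^{1/2}$.
> 3. Set $\tilde d\leftarrow1-\sum_mg_m\mu_m$, $d\leftarrow|\tilde d|$, $a_0\leftarrow0$, and $a_m\leftarrow|g_m|\nu_m/\sigma_m$.
> 4. Compute $\pi$ from Theorem 3, applied to the nonzero $a_m$ in decreasing order. Set $\pi_m\leftarrow0$ if $a_m=0$.
> 5. Return $w_m\leftarrow\sqrt{1-\pi_m}\,r_m/\nu_m+e^{\mathrm j(\arg\tilde d-\arg g_m)}\sqrt{\pi_m}\,h/\sigma_m$, with $\arg0=0$.

Given the $V_m$, this takes $O(M^3)$ operations, plus $O(M)$ per bisection step. No matrix inversion or eigendecomposition is needed.

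## V. Spurious Minima of the Other Updates

### A. Traps

We use a notion of spurious minimum that survives perturbation. Let $\Phi=e^{-L}$, which is continuous and vanishes at infinity. We say that $p$ *has a trap* if, in some instance, there is a compact set $K$ with

$$\max_{\partial K}\Phi<\max_K\Phi<\max\Phi. \tag{7}$$

A polynomial with a trap is not benign.

Two polynomials are *equivalent* if they differ by a nonzero factor, a relabeling of blocks, and invertible changes of coordinates that are linear in scalable blocks and affine in anchored blocks. A *restriction* of $p$ is a nonzero polynomial obtained by fixing some blocks and confining the others to subspaces, linear for scalable blocks and affine for anchored ones.

**Lemma 2.** *Having a trap is invariant under equivalence and is an open condition on the coefficients of $p$. If a restriction of $p$ has a trap, then so does $p$.*

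*Proof.* The first two claims follow from (7). For the last, choose coordinates $(x',y)$ such that the subspaces are given by $y=0$. Here a fixed scalable block is confined to the line through its value. Then $p(x',0)$ is the restriction, multiplied by one coordinate for each such line. Regarded as a polynomial in $(x',y)$, it has a trap: give the extra coordinates the cost $\|\cdot\|^2$, and take the product of $K$ with a large ball. For $\epsilon\ne0$, the polynomial $p(x',\epsilon y)$ is equivalent to $p$, and it tends to $p(x',0)$ as $\epsilon\to0$. Openness concludes the proof. ∎

A block is *small* if it is a scalable pair $(u_i,v_i)\in\mathbb C^2$ or an anchored scalar $z_i$. We write polynomials in small blocks with $u_i=1$ and $v_i=z_i$. The classification rests on four obstructions, proved in Appendix B.

**Lemma 3.** *The following polynomials in small blocks have traps.*

- *(a) $1+z_1\cdots z_r$, for $r\ge3$ and blocks of either kind.*
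- *(b) Any irreducible polynomial in two anchored scalars that contains the monomial $z_1z_2$.*
- *(c) $x_1^\top P(z)x_2$, with $x_1,x_2$ scalable and $z$ anchored, where the affine matrix $P(z)$ is never zero and has a non-constant determinant.*
- *(d) $x_3^\top P(x_1x_2^\top)x_4$, with four scalable blocks, where $P$ is a linear map on $\mathbb C^{2\times2}$ of rank at least two, $\Delta_{34}=(x_1^\top Sx_2)^2$ with $S$ invertible, and $\Delta_{12}$ has identically zero discriminant as a quadratic form in $x_3$.*

### B. Proof of Theorem 1

Let $p$ be irreducible and without a trap. By Lemma 2, its restrictions have no trap either. We show that $p$ is of Type I, II, or III.

For the polynomial (3) and scalable blocks $i\neq k$, direct computation gives

$$\Delta_{ik}=-\omega_i\omega_k\prod_{l\ne i,k}\alpha_l^2,\qquad\omega_i=\alpha_i(x_i)\beta_i(x_i')-\alpha_i(x_i')\beta_i(x_i). \tag{8}$$

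Moreover, (3) vanishes whenever two of the $\alpha_i$ do.

*Step 1: Three scalable blocks and no anchored block.* By [14, Thm. 1.10], a nonzero complex trilinear form is reducible, or is a W form, or restricts to $u_1u_2u_3+v_1v_2v_3$. The last case is excluded by Lemma 3(a), so $p$ is a W form.

*Step 2: At least four scalable blocks and no anchored block.* Take distinct $i,k,l$ and fix the other blocks generically. By Step 1, we get a W form. Denote its three forms $\alpha$ by $\alpha_i^{kl}$, $\alpha_k^{il}$, and $\alpha_l^{ik}$, where the superscripts are unordered. By (8), $\Delta_{ik}$ is proportional to $(\alpha_l^{ik})^2$ as a function of $x_l$. In particular, the direction of $\alpha_l^{ik}$ is a rational function of the fixed blocks.

We claim that this direction is constant. Suppose that it varies with block $m$. Restrict $i,k,l,m$ to generic planes and fix the other blocks generically. Then $\Delta_{ik}$ is a biquadratic form in $(x_l,x_m)$, with a double root in $x_l$ that moves with $x_m$. By Gauss's lemma, it equals $(x_l^\top Sx_m)^2$ with $S$ invertible. Step 1 for the triple $l,m,i$ shows that $\Delta_{lm}$ has zero discriminant in $x_i$. The restriction is irreducible, so its map $P$ has rank at least two. Lemma 3(d) now gives a trap, which proves the claim.

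It follows that $\Delta_{ik}$ is $(\alpha_l^{ik})^2$ times a nonzero polynomial free of $x_l$. Also, $p$ vanishes identically on $\alpha_l^{ik}(x_l)=\alpha_i^{kl}(x_i)=0$. On the hyperplane $\alpha_l^{ik}(x_l)=0$, the polynomial $p$ is therefore divisible by $\alpha_i^{kl}(x_i)$. Hence $\Delta_{im}$ vanishes there for every $m\ne i,l$, and $\alpha_l^{im}$ is proportional to $\alpha_l^{ik}$. Changing one superscript at a time, we see that all the $\alpha_l^{ik}$ are proportional to a single form $\alpha_l$.

Take $\alpha_l$ as one of the coordinates of block $l$. Since $p$ vanishes whenever two of the $\alpha_l$ do, each monomial of $p$ contains all of them but at most one. Thus $p=\sum_i\beta_i\prod_{k\ne i}\alpha_k$. Irreducibility makes $\beta_i$ independent of $\alpha_i$, so $p$ is a W form.

*Step 3: Anchored blocks.* Suppose that a monomial of $p$ involves two anchored blocks. Restricting them to generic lines, and fixing the rest generically, contradicts Lemma 3(b). So $p$ is affine in the whole vector $q$. If $n\le1$, it is of Type I.

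Let $n\ge2$, and let $i,k$ be scalable. Suppose that $\Delta_{ik}$ depends on an anchored block. Restrict $i,k$ to generic planes and that block to a generic line, and fix the rest generically. The result is irreducible, so its matrix $P(z)$ is never zero. This contradicts Lemma 3(c). Hence $\Delta_{ik}$ does not depend on $q$.

If $n=2$, write $p=x_1^\top P(q)x_2$. The second exterior power $\Lambda^2P(q)$ is constant and nonzero, so the row and column spaces of $P(q)$ are constant. We may thus assume that $P(q)$ is $r\times r$ with $r\geq2$, that $P(0)=I$, and that $\Lambda^2P(q)=I$.

- If $r\ge3$, then $P(q)$ preserves every plane, hence every line. So $P(q)=\pm I$, and $P(q)=I$ by continuity. This is Type II.
- If $r=2$, then $\det P(q)=1$, so the matrices $P(q)-I$ form a linear space of nilpotent $2\times2$ matrices. Such a space has dimension at most one. In suitable coordinates, $p=u_1u_2+v_1v_2+\gamma(q)u_1v_2$, which is Type III.

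If $n\ge3$, then $p(\cdot,q)$ is irreducible for every $q$ by Lemma 1. It is a W form by Steps 1 and 2. Since (8) does not depend on $q$, unique factorization lets us choose the $\alpha_l$ independently of $q$. The products $\omega_i\omega_k$ are then independent of $q$, and so is

$$\omega_i^2=(\omega_i\omega_k)(\omega_i\omega_l)/(\omega_k\omega_l).$$

The coefficients of $\omega_i$ are continuous in $q$, so $\omega_i$ itself does not depend on $q$. It determines $\beta_i$ modulo $\alpha_i$. Hence only the coefficient of $\prod_l\alpha_l$ depends on $q$, and $p$ is of Type III.

Together with Section IV, this proves the theorem. ∎

### C. Proofs of the Corollaries

*Corollary 1.* The determinant of $T$ is the product of the determinants of its strongly connected components. The three listed components give a constant or a polynomial of Type I or II. This proves sufficiency.

Conversely, suppose that the pattern is benign. In the restrictions below, the rows not mentioned are fixed at those of $I$. A directed cycle of length at least three gives the restriction $\prod t_{ii}\pm\prod t_{i,i+1}$, which has a trap by Lemma 3(a). Hence every arc within a component lies on a two-cycle, and each component is a tree with arcs in both directions.

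An edge with no loop at either end gives $1-t_{12}t_{21}$, which has a trap by Lemma 3(b). So every edge has an end with a loop.

Next, consider a path $1-2-3$ with a loop at $1$. Keep only its arcs and the diagonal entries, and impose $t_{21}=t_{22}$. The determinant becomes

$$(t_{11}-t_{12})\,t_{22}t_{33}-t_{11}t_{23}t_{32},$$

where $t_{22}$ or $t_{33}$ equals one if the corresponding loop is absent. This is equivalent to Lemma 3(a) with $r=3$. Thus a vertex with a loop has no vertex at distance two in its tree. Only the listed components remain. ∎

*Corollary 2.* Let $\mathcal A$ be filter-wise and strictly contain the IPA update with center $k$. If some filter $m\ne k$ is scalable, then $\mathcal A$ restricts to a star with a loop at a leaf. This has a trap, as just shown.

Otherwise, some $\mathcal A_m$ has a direction $h$ with $h_l\ne0$ for an index $l\ne m,k$. Take $w_k=e_m$ and $w_i=e_i$ for $i\neq k$. At this point, the mixed derivative of $\det W$, along $h$ in filter $m$ and $e_k$ in filter $l$, is $\pm h_l\neq0$. So $\det W$ is not affine in $q$. It is irreducible by Lemma 1, because its restriction to IPA is irreducible and involves every block. Theorem 1 applies. ∎

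*Corollary 3.* With all blocks scalable, and $\|\cdot\|$ the norms defined by the $A_i$,

$$L=\sum_i\big(\|x_i\|^2-\log\|x_i\|^2\big)-\log\big|p\big(x_1/\|x_1\|,\dots,x_n/\|x_n\|\big)\big|^2 .$$

Local minimizers of $L$ are thus exactly the local maximizers of $|p|$ on the spheres. Apply Theorem 1, and absorb the constant $\gamma$ into $\beta_1$. ∎

### D. Proof of Theorem 2

Consider the block triangular pattern with $\lfloor M/2\rfloor$ diagonal blocks of size two, and one of size one if $M$ is odd. It is benign by Corollary 1, and has dimension $\lfloor M(M+2)/2\rfloor$.

For the upper bound, we use a diagonal degeneration, in the spirit of proofs of Gerstenhaber-type bounds on spaces of nilpotent matrices [18]. Let $\mathcal A=I+\mathcal L$ have larger dimension. The matrices in $\mathcal L$ with zero diagonal form a space $\mathcal L'$ with

$$\dim\mathcal L'>\binom M2+\lfloor M/2\rfloor .$$

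Give position $(m,k)$ the weight $2^m-2^k$. These weights are distinct off the diagonal. Take an echelon basis of $\mathcal L'$ with the positions in order of increasing weight, and let $\mathcal P$ be its set of pivots. For $t>0$, put $D_t=\operatorname{diag}(t^{2},t^{4},\dots,t^{2^M})$. For each $(m,k)\in\mathcal P$, the space $D_t\mathcal LD_t^{-1}$ contains matrices that tend to $e_me_k^\top$ as $t\to0$.

Suppose that $\mathcal P$ has no directed cycle of length at least three. Then a component of size $s$ is a tree, with $2(s-1)\le\binom s2+\lfloor s/2\rfloor$ arcs. Two vertices in different components share at most one arc. This gives $|\mathcal P|\le\binom M2+\lfloor M/2\rfloor$, a contradiction.

So $\mathcal P$ contains a cycle of length $r\ge3$. Let $C$ be its adjacency matrix. Take $V_m=\operatorname{diag}(v_{m1},\dots,v_{mM})$, with $v_{mm}=1$, $v_{mk}=1/4$ on the arcs of the cycle, and $v_{mk}=5$ elsewhere. Then $v_{mk}v_{km}>1$ for all $m\ne k$. For $X$ with real diagonal,

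$$\ell(I+X)-\ell(I)=2\sum_mX_{mm}^2+\sum_{m<k}\big(v_{mk}|X_{mk}|^2+v_{km}|X_{km}|^2+2\operatorname{Re}X_{mk}X_{km}\big)+O(\|X\|^3).$$

The quadratic part is positive definite, and $\ell$ does not depend on the phases of the rows. Thus $I$ is a local minimizer on all of $\mathbb C^{M\times M}$. However,

$$\ell(I+2C)-\ell(I)\le r-2\log(2^r-1)<0 .$$

For small $t$, the subspace $D_t\mathcal AD_t^{-1}$ contains $I$ and a matrix close to $I+2C$. So $I$ is a non-global local minimizer there. Finally, $\ell(D_tWD_t^{-1})$ is the surrogate of $W$ for the matrices $t^{2^{m+1}}D_t^{-1}V_mD_t^{-1}$. ∎

## VI. Conclusion

We classified the complex filter-wise updates of AuxIVA that never have spurious local minima. They are assembled from IPA, IP2, and scaled source steering, for which we gave a global solver. For three or more sources, the fixed scales in IPA turn out to be necessary for this property. Beyond the filter-wise class, a benign update can free only about half of the entries of the demixing matrix.

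Our results concern the landscape of the subproblem. They do not rule out solving a non-benign update by other means, and we have not evaluated SSS on data. The choice of its direction $h$ deserves study, as does the classification of benign updates that tie the parameters of different filters together.

## Appendix A: A Criterion for Traps

For a polynomial in small blocks, weights $\epsilon_i>0$, and centers $b_i$, let

$$F(z)=\sum_{\text{scalable}}\log(1+\epsilon_i|z_i|^2)+\sum_{\text{anchored}}\epsilon_i|z_i-b_i|^2-\log|p(z)|^2 .$$

**Fact 1.** *If $z=0$ is a strict, non-global local minimizer of $F$, then $p$ has a trap.*

*Proof.* Give each scalable block the cost $r_i=|u_i|^2+\epsilon_i|v_i|^2$, and put $z_i=v_i/u_i$. Then $L=F(z)+\sum_i(r_i-\log r_i)$. For small $\delta>0$, the set $K=\{\|z\|\le\delta,\ 1/2\le r_i\le2\}$ satisfies (7). ∎

The next lemma makes a local minimum degenerate while keeping a nonzero cubic term. Its use of symmetric determinants is suggested by the relation between their coefficients and $2\times2\times2$ hyperdeterminants [19]. We write $Z=\operatorname{diag}(z)$, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-one vector.

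**Lemma 4.** *Let $G(t)$ be a complex symmetric matrix, holomorphic near $t=0$, with $G_{ii}=0$ for scalable blocks $i$. Suppose that $G(0)$ is nonnegative and primitive, that the row sums of $G\circ G$ are constant, and that $\operatorname{tr}G^3$ is not constant. Then $p=\det(I+\mathrm jZG(t))$ has a trap for some arbitrarily small $t\ne0$.*

*Proof.* Let $H=G\circ G$ and $D=\operatorname{diag}(H\mathbf 1)$. The symmetric matrix $D^{-1/2}HD^{-1/2}$ fixes the real vector $D^{1/2}\mathbf 1$, and therefore preserves its orthogonal complement. By the Perron–Frobenius theorem, its norm on this complement is less than one at $t=0$, and hence for small $t$. Thus

$$|z^\top Hz|\le z^{\mathsf H}Dz .$$

By the open mapping theorem, there are arbitrarily small $t\neq0$ with $\operatorname{Im}\operatorname{tr}G^3\ne0$. Fix one of them.

Take $\epsilon_i=\sigma D_{ii}$, and choose the centers of the anchored blocks to cancel the linear terms of $F$. Expanding the log-determinant gives

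$$F_\sigma(z)-F_\sigma(0)=\sigma z^{\mathsf H}Dz-\operatorname{Re}(z^\top Hz)-\tfrac23\operatorname{Im}\operatorname{tr}(ZG)^3+O(\|z\|^4).$$

For $\sigma=1$ and $z=s\mathbf 1$ with $s$ real, the quadratic part vanishes. The difference is then negative for some small $s$. At this point $z$, it remains negative for $\sigma$ slightly larger than one, while the origin is then a strict local minimizer. Fact 1 applies. ∎

## Appendix B: Proof of Lemma 3

**(a)** With zero centers, the origin is a strict local minimizer of $F$, since $z_1\cdots z_r=O(\|z\|^3)$. For small weights, $F(\mathbf 1)<F(0)$. Apply Fact 1.

In the remaining cases, square roots are taken near $1$.

**(b)** By shifting and scaling, all these polynomials are equivalent to $1+z_1z_2$. It suffices to find one with a trap. Take

$$G=\begin{bmatrix}a&b\\b&a\end{bmatrix},\qquad a^2=1+t,\quad b^2=1-t .$$

Then $\operatorname{tr}G^3=(8-4t)\sqrt{1+t}$, so Lemma 4 applies. The polynomial is $1+\mathrm ja(z_1+z_2)-2tz_1z_2$. It is irreducible because $a^2-2t\ne0$.

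**(c)** Shift a root of $\det P$ to zero. Since $P(0)\ne0$, we may assume $P(z)=\operatorname{diag}(1,0)+zB$.

If the root is simple, then $B_{22}\ne0$. Row and column operations give $P=\operatorname{diag}(1+\theta z,z)$, so that $p=1+\theta z+zz_1z_2$. Rescaling $z$ and $z_1$ makes $\theta$ arbitrarily small, and we conclude by (a) and Lemma 2.

If the root is double, then $B$ is invertible and $B^{-1}P(0)$ is a nonzero nilpotent matrix. By the Jordan form, all such $p$ are equivalent. To find one with a trap, take

$$G=\begin{bmatrix}0&a&b\\a&0&b\\b&b&c\end{bmatrix},\qquad a^2=1+t,\quad b^2=1-t,\quad c^2=1+2t,$$

with the third block anchored. The row sums of $G\circ G$ are $2,2,3$. The function $\operatorname{tr}G^3=6b^2(a+c)+c^3$ is analytic for real $t>-1/2$. It equals $13$ at $t=0$ and $3^{3/2}$ at $t=1$, so Lemma 4 applies. Here

$$P(z)=\begin{bmatrix}1+\mathrm jcz&b^2z\\b^2z&a^2-\mathrm j(2ab^2-a^2c)z\end{bmatrix},\qquad\det P(z)=\big(a+\mathrm j(ac-b^2)z\big)^2 .$$

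Since $ac-b^2=\tfrac52t+O(t^2)$, this determinant has a double root for small $t\ne0$. The matrix $P(z)$ is never zero, as required.

**(d)** Let $\delta$ be the linear form on $\mathbb C^{2\times2}$ with $\delta(x_1x_2^\top)=x_1^\top Sx_2$. The quadratic form $\det P(X)-\delta(X)^2$ vanishes on matrices of rank one. Hence, for some $\kappa\in\mathbb C$,

$$\det P(X)=\delta(X)^2+\kappa\det S\,\det X. \tag{9}$$

We first show that $\kappa$ determines $p$ up to equivalence. Using $Sx_2$ as a new variable, we may assume that the right side of (9) is

$$Q_\kappa(X)=(\operatorname{tr}X)^2+\kappa\det X .$$

Suppose that $\kappa\ne0$. Then $Q_\kappa$ is nondegenerate on traceless matrices, so its radical has dimension at most one. The radical contains $\ker P$, and is zero if $P$ is invertible. It therefore equals $\ker P$. For two maps $P,P'$ with the same $\kappa$, the assignment $P(X)\mapsto P'(X)$ is thus a bijective isometry between subspaces of $(\mathbb C^{2\times2},\det)$. By Witt's theorem, it extends to a linear map preserving the determinant. Such a map is $Y\mapsto AYB$ or $Y\mapsto AY^\top B$ with $A,B$ invertible. So the two polynomials are equivalent.

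Suppose that $\kappa=0$. Normalize $P(X_0)=I$ for some $X_0$ of trace one. Then $P$ maps traceless matrices to nilpotent ones, and these images span at most a line. Hence

$$p=(x_1^\top x_2)(x_3^\top x_4)+(x_1^\top Rx_2)(x_3^\top Nx_4),$$

with $N$ nilpotent. As $P$ has rank at least two, $N\ne0$ and $R$ is not a multiple of $I$. If $\mu_1,\mu_2$ are the eigenvalues of $R$, then

$$\Delta_{12}=\big(x_3^\top(I+\mu_1N)x_4\big)\big(x_3^\top(I+\mu_2N)x_4\big).$$

Its discriminant in $x_3$ vanishes identically only if $\mu_1=\mu_2$. Using $(I+\mu_1N)x_4$ as a new variable replaces $R$ by the nonzero nilpotent matrix $R-\mu_1I$. Putting this matrix and $N$ in Jordan form leaves a single equivalence class.

It remains to find, for each $\kappa$, one polynomial as in (d) that has a trap. Choose $\mu\ne0$ with $(1-\mu)^2/\mu=\kappa$, and take

$$G=\begin{bmatrix}0&a&b&c\\a&0&c&b\\b&c&0&a\\c&b&a&0\end{bmatrix},\qquad\begin{aligned}a^2&=1+(1+\mu)t,\\b^2&=1+(\mu-2)t,\\c^2&=1+(1-2\mu)t.\end{aligned}$$

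All row sums of $G\circ G$ equal $3$. Moreover, $\operatorname{tr}G^3=24abc$ is not constant, because $a^2b^2c^2$ is a non-constant polynomial. By Lemma 4, $\det(I+\mathrm jZG)$ has a trap for some small $t\ne0$.

Index $X$ by $\{0,1\}^2$, so that $(X_{00},X_{10},X_{01},X_{11})=(1,z_1,z_2,z_1z_2)$ on matrices $x_1x_2^\top$. Put $\tau=-2\mathrm jabc$, and note that $\det G=(a^2-b^2-c^2)^2-4b^2c^2$. Expansion in principal minors gives

$$P(X)=\begin{bmatrix}X_{00}+a^2X_{11}&c^2X_{10}+b^2X_{01}+\tau X_{11}\\b^2X_{10}+c^2X_{01}+\tau X_{11}&a^2X_{00}+\tau(X_{10}+X_{01})+(\det G)X_{11}\end{bmatrix}.$$

This map has rank at least two. Multiplying out, we find

$$\det P(X)=\delta(X)^2+(b^2-c^2)^2\det X,\qquad S=\begin{bmatrix}a&-\mathrm jbc\\-\mathrm jbc&a(a^2-b^2-c^2)\end{bmatrix}.$$

Here $\det S=(a^2-b^2)(a^2-c^2)=9\mu t^2\ne0$, and $(b^2-c^2)^2=9(1-\mu)^2t^2$. The invariant in (9) is therefore $\kappa$. Finally, $G$ is unchanged by the permutation $(1\,3)(2\,4)$, so $\Delta_{12}$ is also a square. All the conditions of (d) hold. ∎

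## References

[1] R. Scheibler, "Independent vector analysis via log-quadratically penalized quadratic minimization," *IEEE Trans. Signal Process.*, vol. 69, pp. 2509–2524, 2021. arXiv:2008.10048.

[2] A. Hiroe, "Solution of permutation problem in frequency domain ICA, using multivariate probability density functions," in *Proc. ICA*, 2006, pp. 601–608.

[3] T. Kim, H. T. Attias, S.-Y. Lee, and T.-W. Lee, "Blind source separation exploiting higher-order frequency dependencies," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 15, no. 1, pp. 70–79, 2007.

[4] N. Ono, "Stable and fast update rules for independent vector analysis based on auxiliary function technique," in *Proc. IEEE WASPAA*, 2011, pp. 189–192.

[5] S. Dégerine and A. Zaïdi, "Determinant maximization of a nonsymmetric matrix with quadratic constraints," *SIAM J. Optim.*, vol. 17, no. 4, pp. 997–1014, 2007.

[6] A. Yeredor, B. Song, F. Roemer, and M. Haardt, "A 'sequentially drilled' joint congruence (SeDJoCo) transformation with applications in blind source separation and multiuser MIMO systems," *IEEE Trans. Signal Process.*, vol. 60, no. 6, pp. 2744–2757, 2012.

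[7] N. Ono, "Fast algorithm for independent component/vector/low-rank matrix analysis with three or more sources," in *Proc. Acoustical Society of Japan*, 2018, pp. 437–438.

[8] R. Scheibler and N. Ono, "MM algorithms for joint independent subspace analysis with application to blind single and multi-source extraction," arXiv:2004.03926, 2020.

[9] R. Scheibler and N. Ono, "Fast and stable blind source separation with rank-1 updates," in *Proc. IEEE ICASSP*, 2020, pp. 236–240.

[10] R. Ikeshita and T. Nakatani, "ISS2: An extension of iterative source steering algorithm for majorization-minimization-based independent vector analysis," arXiv:2202.00875, 2022.

[11] T.-C. Wei and P. M. Goldbart, "Geometric measure of entanglement and applications to bipartite and multipartite quantum states," *Phys. Rev. A*, vol. 68, 042307, 2003.

[12] S. Tamaryan, A. Sudbery, and L. Tamaryan, "Duality and the geometric measure of entanglement of general multiqubit W states," arXiv:1002.3049, 2010.

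[13] P. O. Vontobel, "The Bethe permanent of a non-negative matrix," *IEEE Trans. Inf. Theory*, vol. 59, no. 3, 2013. arXiv:1107.4196.

[14] M. Christandl, F. Gesmundo, and J. Zuiddam, "A gap in the subrank of tensors," arXiv:2212.01668, 2022.

[15] J. B. Lasserre, "Benign cubic and quartic forms on the sphere," arXiv:2610.31403, 2026.

[16] A. Shpilka and I. Volkovich, "On the relation between polynomial identity testing and finding variable disjoint factors," in *Proc. ICALP*, 2010.

[17] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, no. 3, pp. 553–572, 1983.

[18] J. Draisma, H. Kraft, and J. Kuttler, "Nilpotent subspaces of maximal dimension in semi-simple Lie algebras," *Compos. Math.*, vol. 142, 2006.

[19] L. Oeding, "Set-theoretic defining equations of the variety of principal minors of symmetric matrices," *Algebra Number Theory*, vol. 5, 2011.
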